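# How Many Notions of Disentanglement Are There?

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentanglement has no agreed definition, and its evaluation metrics are known to encode different ones. We ask which definitions are possible. We call a criterion for comparing equivalent latent models a *notion* if it is an equivalence relation, ignores how the values of each factor are labelled, and is closed under limits. We first prove that for any number of factors there are only finitely many notions: five for two factors and 46 for three. Each is given by a partial order on groups of factors and finitely many rules for exchanging groups. We then find the weakest non-trivial notions and show that a single completely entangled map violates all of them. Finally, we prove that sixteen applications of any one rotation from the impossibility theorem of Locatello et al. (2020), or of its inverse, approximate every equivalent model when interleaved with coordinatewise relabellings. This holds in every dimension and however small the rotation is.

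## 1. Introduction

Suppose that observations are generated from a vector $z$ of $d\ge2$ independent factors. If a bijection $f$ preserves the law of $z$, then $f(z)$ explains the observations equally well. Locatello et al. (2020) construct such maps with no vanishing Jacobian entry: they make each factor Gaussian, apply an orthogonal matrix with no zero entries, and transform back. They conclude that no unsupervised method can guarantee one code per factor.

Their study also compares seven metrics and finds that these disagree about what "disentangled" means. It asks future work to state the notion it uses. Several are available, including recovery up to permutation, recovery of groups of factors, and consistency for some of the factors. To our knowledge, nobody has asked for the complete list. There could be a continuum of ever weaker notions, some of which tolerate a little entanglement while still excluding something. We show that, under three requirements, this does not happen.

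### 1.1 Our Contributions

- We determine the structure of every notion of disentanglement and prove that there are finitely many for each $d$. No smoothness or model class is assumed.
- We list the weakest non-trivial notions. Every one of them is violated by every completely entangled map.
- We prove an approximation theorem whose depth is independent of both dimension and accuracy. It implies an impossibility result for evaluation: a label-invariant, lower semicontinuous distance must rate an arbitrarily small rotation as at least $1/16$ as bad as the worst model.

### 1.2 Roadmap

Section 2 reviews earlier work and Section 3 states the classification. Sections 4 and 5 treat the consequences for learning and for evaluation, and Section 6 concludes. Proofs and limitations are in the appendices.

## 2. Other Related Work

Measure-preserving maps describe the ambiguity of nonlinear latent models (Hyvärinen and Pajunen, 1999; Xi and Bloem-Reddy, 2023). Higgins et al. (2018), Shu et al. (2020) and Zhang and Sugiyama (2023) propose and compare definitions of disentanglement. Partial identifiability results recover blocks of factors (von Kügelgen et al., 2021), a dependence graph (Lachapelle et al., 2024), or a decomposition that holds locally (Matthes et al., 2025). These works start from particular definitions, whereas we derive the possible ones.

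Our groups $W_P$ are measurable versions of the generalized wreath products of Bailey et al. (1983). Anagnostopoulou-Merkouri et al. (2024) show that a finite transitive group preserving a poset block structure is *contained in* such a product. Our main task is to show that a notion *contains* one and exceeds it only by exchanges of blocks. Corollary 2 parallels the description of maximal subgroups of finite symmetric groups (Liebeck et al., 1987), which we do not use. Corollary 3 is an analogue of the theorem that every entangling two-party quantum gate is universal (Brylinski and Brylinski, 2001), whose proof relies on compact Lie groups. We borrow the classical device of obtaining three-cycles from permutations whose supports barely overlap.

Alternating rotations with coordinatewise maps is the principle of Gaussianization (Chen and Gopinath, 2000; Meng et al., 2020), where the rotations vary and the depth grows with the accuracy. Koehler et al. (2021) reach constant depth for coupling flows by storing information in low-order digits, an idea that we also use. Their layers may apply arbitrary functions of many coordinates. In Theorem 4, coordinates interact only through one fixed matrix and its inverse.

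## 3. Classification Result

Let the prior have a product density. After applying distribution functions, $z$ is uniform on $\Omega=X^d$, where $X=[0,1]$. The equivalent models form the group $\mathrm{Aut}(\Omega)$ of measure-preserving bijections, modulo null sets. We equip it with convergence in probability. A *relabelling* cuts one coordinate into equal intervals and permutes them by translations.

**Definition.** A *notion of disentanglement* is a set $G\subseteq\mathrm{Aut}(\Omega)$, read as the maps $g$ for which $g(z)$ counts as disentangled with respect to $z$, such that:

- **(N1)** $G$ is a group. That is, "is disentangled with respect to" is an equivalence relation.
- **(N2)** $G$ contains the relabellings.
- **(N3)** $G$ is closed.

Requirement (N2) is the invariance of mutual information, and it matches the treatment of factors as categorical by Locatello et al. (2020). Requirement (N3) says that an entangled model cannot be imitated to arbitrary accuracy by disentangled ones. The smallest notion is the group $H=\mathrm{Aut}(X)^d$ of coordinatewise maps. Two constructions give larger ones.

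A *hierarchy* $P$ is a partition of $\{1,\dots,d\}$ into blocks, with a partial order on the blocks. A *lower set* is a set of blocks that contains everything below each of its members. Define

$$W_P=\{g:\ g(z)_S\text{ and }z_S\text{ determine each other for every lower set }S\}.$$

Next, identify the cube of each possible block with $X$ by a fixed measure isomorphism, so that blocks become single coordinates. A *rule* is a measurable map $\pi$ from $\Omega$ to the order automorphisms of $P$ such that, for each block $B$, the block $\pi(z)B$ depends only on the blocks $z_{<B}$ strictly below $B$. The associated *switch* $\sigma_\pi$ moves the value $z_B$ to position $\pi(z)B$. It is *binary* if $\pi$ depends only on the bits $\mathbf 1\{z_B>1/2\}$.

**Theorem 1.** *For every notion $G$ there is a unique hierarchy $P$ such that $W_P\subseteq G$ and every element of $G$ equals $w\sigma_\pi$ for some $w\in W_P$ and some rule $\pi$. Moreover, $G$ is the closed group generated by $W_P$ and the binary switches that $G$ contains. In particular, there are finitely many notions for each $d$. There are $5$ for $d=2$ and $46$ for $d=3$.*

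The proof is in Appendix A. Conversely, any hierarchy and any set of its binary switches generate a notion.

For two factors, one may require that each code recovers its own factor, or that this holds up to exchanging the codes. One may require only that the first code recovers the first factor, or only that the second recovers the second. The fifth notion requires nothing.

With three factors, a notion appears that no dependence graph describes. One code recovers the shape of an object, and the shape decides which of the other two codes stores size and which stores colour. Given the shape, size and colour are never mixed. Theorem 1 says that exchanges of this kind are all that can be added to a hierarchy.

## 4. Does Any Notion Tolerate Complete Entanglement?

For $\emptyset\ne S\subsetneq\{1,\dots,d\}$, let $\mathrm{Cons}(S)$ consist of the maps $g$ for which $g(z)_S$ and $z_S$ determine each other. This is consistency in the sense of Shu et al. (2020), imposed on both $g$ and $g^{-1}$. For a partition $P$ into at least two blocks, let $\mathrm{Blocks}(P)$ consist of the maps that recover every block, up to a permutation of the blocks.

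**Corollary 2.** *The maximal notions other than $\mathrm{Aut}(\Omega)$ are exactly the groups $\mathrm{Cons}(S)$ and $\mathrm{Blocks}(P)$. Hence a family of maps, together with the relabellings, generates a dense subgroup of $\mathrm{Aut}(\Omega)$ if and only if it is contained in none of these groups.*

**Corollary 3.** *Let $f$ be a bijection preserving the prior, with $\partial f_i/\partial z_j\neq0$ almost everywhere for all $i,j$. The only notion containing $f$ is $\mathrm{Aut}(\Omega)$.*

Both are proved in Appendix B.

### 4.1 Implications

If a model is disentangled with respect to both $z$ and $f(z)$ under a notion $G$, then $f\in G$. Any one pair of models from the impossibility theorem therefore defeats all non-trivial notions at once. Furthermore, every non-trivial guarantee that satisfies (N1)–(N3) must recover some proper group of factors exactly, whatever inductive bias or supervision produces it.

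## 5. Can a Distance Measure Small Amounts of Entanglement?

Corollary 3 does not say how many applications of $f$ are needed to reach a given model. One might expect small rotations to need many. Call $f$ a *mixing rotation* if, in Gaussian coordinates, it is an orthogonal matrix with no zero entries. These are the maps constructed by Locatello et al. (2020), and they come arbitrarily close to the identity.

**Theorem 4.** *For every $d\ge2$ and every mixing rotation $f$, the maps*

$$h_0\,f^{-1}h_1\,f\,h_2\,f^{-1}\cdots h_{15}\,f\,h_{16},\qquad h_0,\dots,h_{16}\in H,$$

*are dense in $\mathrm{Aut}(\Omega)$.*

The proof is in Appendix C. Now let $D:\mathrm{Aut}(\Omega)\to[0,\infty]$ measure the distance from disentanglement.

**Corollary 5.** *Suppose that $D$ vanishes on relabellings, is lower semicontinuous, and satisfies $D(g^{-1})=D(g)$ and $D(gg')\le D(g)+D(g')$. Then its zero set is one of the notions of Theorem 1, and every mixing rotation satisfies*

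$$D(f)\ge\tfrac1{16}\sup_gD(g).$$

*In particular, $D$ is continuous at the identity only if $D\equiv0$.*

Indeed, the zero set satisfies (N1)–(N3), so it contains $H$. Thus $D\le16D(f)$ on the dense set of Theorem 4, and lower semicontinuity extends this bound to all maps.

### 5.1 Implications

A score that separates slight from severe entanglement must give up one of these properties. For example, it can use the order of the factor values, work at a fixed resolution, or violate the triangle inequality. Such choices are inductive biases of the evaluation and should be reported with it.

## 6. Conclusions

We have shown that notions of disentanglement form a finite list, that no non-trivial notion tolerates a completely entangled map, and that label-invariant distances cannot treat small rotations as small. Two directions remain.

**Ordered factors.** If only monotone reparametrizations are considered harmless, further notions appear, such as identifiability up to a Gaussian rotation. We do not classify these.

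**Supervision.** Theorem 1 lists the guarantees that weak supervision could give under (N1)–(N3). It would be useful to know which forms of supervision attain each, especially those with non-constant switches.

## Appendix A. Proof of Theorem 1

All statements hold modulo null sets, and $\mu$ is Lebesgue measure. We use two known facts.

- The automorphisms of a cube form a separable topological group in which the permutations of cells of regular grids are dense (Halmos, 1956).
- The group $\mathrm{Aut}(X)$ is simple (Fathi, 1978).

Write $\delta(g,g')=\mu\{g\ne g'\}$. On automorphisms, this metric is invariant under multiplication on either side, so errors add along products. Convergence in $\delta$ implies convergence in probability. Let $H_i$ be the copy of $\mathrm{Aut}(X)$ acting on coordinate $i$, and fix a notion $G$.

### A.1 The Hierarchy

Fix $i$. For $h\in H_i$ and an event $E$ in the other coordinates, let $h^E$ apply $h$ on $E$ and do nothing elsewhere. Let $\mathcal C_i$ be the family of events $E$ such that $h^E\in G$ for all $h\in H_i$. The set $\{h:h^E\in G\}$ is a normal subgroup of $H_i$. By simplicity, it suffices to check a single $h\neq\mathrm{id}$.

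**Lemma 6.** *There is a preorder $\preceq$ on the coordinates such that $\mathcal C_i$ is the $\sigma$-algebra generated by the $z_j$ with $j\preceq i$, $j\ne i$. The hierarchy $P$ of its equivalence classes satisfies $W_P\subseteq G$.*

*Proof.* We have $h^{E^c}=h\,(h^{-1})^E$ and $[h^E,k^F]=[h,k]^{E\cap F}$. Since $G$ is closed, $\mathcal C_i$ is a $\sigma$-algebra. Conjugation shows that it is invariant under $\prod_{j\ne i}H_j$.

Consider the Hoeffding decomposition $L^2(X^{d-1})=\bigoplus_TL_T$, where $L_T$ is spanned by products $\prod_{j\in T}u_j(z_j)$ of mean-zero functions. The action of $\mathrm{Aut}(X)$ on mean-zero functions is irreducible. Hence the $L_T$ are irreducible under $\prod_{j\neq i}H_j$. They are pairwise inequivalent, because $H_j$ acts trivially on $L_T$ exactly when $j\notin T$. So $L^2(\mathcal C_i)$ is a sum of some of them.

If it contains $L_T$ and $k\in T$, choose $|u_k|$ injective and $|u_j|=1$ for $j\neq k$. Taking the absolute value of the product shows that $z_k$ is $\mathcal C_i$-measurable. Thus $\mathcal C_i$ is generated by a set of coordinates, which defines a reflexive relation $\preceq$.

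Let $k\preceq j\preceq i$ be distinct. Conjugate $h^{\{z_j<1/2\}}$, $h\in H_i$, by the map that adds $1/2$ modulo one to $z_j$ when $z_k<1/2$. This gives $\{z_j<1/2\}\triangle\{z_k<1/2\}\in\mathcal C_i$, so $k\preceq i$.

Now fix a block $B$ and a grid. Consider the map that transposes two cells of $X^B$ differing in one coordinate, provided that $z_{<B}$ lies in a given cell. It has the form $h^E$ and belongs to $G$. Taking products and limits, $G$ contains every map $z_B\mapsto\tau(z_{<B})z_B$ with $\tau$ measurable and $\mathrm{Aut}(X^B)$-valued.

For $g\in W_P$, each $g(z)_B$ has this form. Indeed, given $z_{<B}$, it is uniform and in bijection with $z_B$. Applying these maps from the top of $P$ downwards yields $g$. ∎

### A.2 Where a Coordinate Is Left Unchanged

The next lemma extracts maps of the form $h^E$ from an arbitrary element of $G$.

**Lemma 7.** *For $g\in G$, the event $F=\{g(z)_i=z_i\}$ depends only on the $z_j$ with $j\preceq i$.*

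*Proof.* Write $z=(s,\omega)$ with $s=z_i$, and let $E_s=\{\omega:(s,\omega)\in F\}$. It suffices to prove $E_s\in\mathcal C_i$ for almost every $s$.

Cut coordinate $i$ into $n=3^m$ equal intervals, and hence $\Omega$ into $n$ slabs. Let $I(s)$ and $V(s)$ be the interval and slab of $s$. Let $R_n$ be the event that $z$ and $g(z)$ lie in the same slab, and put

$$e_n(s)=n\,\mu\big((R_n\cap V(s))\,\triangle\,(I(s)\times E_s)\big).$$

Then

$$\int e_n\,ds\le\mu(R_n\setminus F)+2\big\|\mathbf 1_F-\mathbb E[\mathbf 1_F\mid I(s),\omega]\big\|_1\longrightarrow0.$$

Along a subsequence, $e_n(s)\to0$ for almost every $s$. Fix such an $s$ and write $V=V(s)$, $E=E_s$.

*Step 1: an involution with small support.* Choose a slab $V_0\ne V$ with $\mu(V_0\cap gV)\le1/(n(n-1))$. Let $t_0\in H_i$ exchange $V$ and $V_0$ by translation. Then $u=g^{-1}t_0g\in G$ is an involution whose support has measure $2/n$.

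Let $z\in V$. If $gz\notin V\cup V_0$, then $uz=z$. If $gz\in V$, then $uz\notin V$ unless $t_0gz\in V_0\cap gV$. In the remaining case, $gz\in V_0\cap gV$. So the *exit set* $\{z\in V:uz\notin V\}$ differs from $R_n\cap V$ by measure $O(n^{-2})$, and from $I(s)\times E$ by $o(1/n)$.

*Step 2: a three-cycle on the exit set.* Choose distinct slabs $V',V''\neq V$ that each meet the support of $u$ in measure $O(n^{-2})$. Let $t',t''\in H_i$ exchange them with $V$ by translation. For an involution $v$, define

$$v'=t'vt',\qquad v''=t''vt'',\qquad\Phi(v)=v''(vv')^2v''.$$

Obtain $v$ from $u$ by deleting every transposition that meets $V'\cup V''$. Then $\delta(u,v)=O(n^{-2})$.

The transpositions of $v$ lie inside $V$, lie outside all three slabs, or join a point $z$ of its exit set to a point $o$ outside all three slabs. The first two kinds cancel in $(vv')^2$. Each of the third kind produces the cycle $z\to t'z\to o\to z$, and conjugation by $v''$ replaces $o$ by $t''z$. Thus $\Phi(v)$ consists exactly of the cycles $z\to t'z\to t''z\to z$ for $z$ in the exit set of $v$. Consequently

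$$\delta\big(\Phi(u),c^E\big)=o(1/n),$$

where $c\in H_i$ cycles the three intervals and $\Phi(u)\in G$.

*Step 3: amplification.* The rotation $r$ of $X$ by $1/3$ is a product of $n/3$ conjugates of $c$ in $H_i$. The same product of conjugates of $\Phi(u)$ is within $o(1)$ of $r^E$. Hence $r^E\in G$ and $E\in\mathcal C_i$. ∎

### A.3 Every Element Respects the Hierarchy

From now on, blocks are single coordinates, and $H_B\subseteq W_P$ is the full automorphism group of block $B$. Since graphs are null sets, we have:

$(*)$ On an event of positive measure, no block of a uniform vector is a function of its other blocks.

Fix $g\in G$ and put $y=g(z)$. Let $\mathcal F_S$ and $\mathcal F'_T$ be generated by $z_S$ and $y_T$. For lower sets $S,T$, call $(A,S,T)$ a *match* if $A\in\mathcal F_S\cap\mathcal F'_T$ and, on $A$, the vectors $z_S$ and $y_T$ determine each other.

**Lemma 8.** *Let $(A,S,T)$ be a match and let $B$ be minimal outside $S$. Then $A$ splits into events $A_C\in\mathcal F_S$, indexed by the blocks $C$ minimal outside $T$, such that each $(A_C,S\cup B,T\cup C)$ is a match.*

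*Proof.* Put $v_C=\mathrm{Var}(y_C\mid\mathcal F_{S\cup B})$ and $D_{B,C}=A\cap\{v_C=0\}$. We first show that $R=A\setminus\bigcup_CD_{B,C}$ is null.

Take a block $K\notin T$ and a block $C\le K$ minimal outside $T$. Suppose that $h\in W_P$ alters only block $K$, and only when block $C$ lies in an interval $J$ of length at most $\varepsilon$. Then $b=g^{-1}hg\in G$ fixes $y_T$, so it preserves $A$ and fixes $z_S$ there.

By Lemma 7, the event $\{b(z)_B\ne z_B\}$ belongs to $\mathcal F_{S\cup B}$. It is contained in $\{y_C\in J\}$, so $v_C\le\varepsilon^2$ on it. Therefore $b$ fixes $z_{S\cup B}$ on $A\cap\{v_C>\varepsilon^2\}$.

The automorphisms that fix $z_{S\cup B}$ on a given event of $\mathcal F_{S\cup B}$ preserve that event and form a closed group. The closed group generated by the maps $h$ above contains $H_K$. To see this for $C\ne K$, split the range of block $C$ into short intervals. For $C=K$, use transpositions of adjacent short intervals. Letting $\varepsilon\to0$, every element of $g^{-1}H_Kg$ fixes $z_{S\cup B}$ on $R$, and hence preserves $R$.

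Thus $\mathbf 1_R\,(1+z_B)$, viewed as a function of $y$, is invariant under $H_K$ for all $K\notin T$. It is therefore a function of $y_T$. On $R$, this makes $z_B$ a function of $z_S$, so $R$ is null by $(*)$.

The same argument for $g^{-1}$ shows that, for each $C$, the events

$$D'_{C,B'}=A\cap\{\mathrm{Var}(z_{B'}\mid\mathcal F'_{T\cup C})=0\},\qquad B'\text{ minimal outside }S,$$

cover $A$. On $D_{B,C}\cap D'_{C,B'}$, the block $z_{B'}$ is a function of $z_{S\cup B}$, so this event is null unless $B'=B$. Hence $D_{B,C}\subseteq D'_{C,B}$, and equality holds by symmetry. Call this event $A_C$. Then $(A_C,S\cup B,T\cup C)$ is a match.

The events $A_C$ are disjoint by $(*)$. They are conditionally independent given $\mathcal F'_T$, because $A_C\in\mathcal F'_{T\cup C}$. Their conditional probabilities thus have vanishing pairwise products and sum to $\mathbf 1_A$, so each takes values in $\{0,1\}$. Hence $A_C\in\mathcal F'_T$. Since $A_C\subseteq A$, also $A_C\in\mathcal F_S$. ∎

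Start from the match $(\Omega,\emptyset,\emptyset)$ and add one block at a time. For every lower set $S$, this partitions $\Omega$ into finitely many matches $(A,S,T)$. If two matches $(A,S,T)$ and $(A',S',T')$ overlap in positive measure, then $(*)$ gives $S\subseteq S'\iff T\subseteq T'$.

At almost every $z$, the assignment $S\mapsto T$ is therefore an order embedding of the finite lattice of lower sets into itself, and so an automorphism. It permutes the join-irreducible elements, which are the sets $\{C:C\le B\}$. Hence it comes from an automorphism $\pi_g(z)$ of $P$. Lemma 8 with $S=\{C:C<B\}$ shows that $\pi_g$ is a rule. Each event $\{\pi_g(z)S=T\}$ forms a match with $S$ and $T$.

Now let $\pi$ be any rule, write $\pi(z)B=\phi_B(z_{<B})$, and put $x=\sigma_\pi(z)$. For a lower set $S$ and an automorphism $\gamma$ of $P$,

$$\pi(z)=\gamma\text{ on }S\iff\phi_B\big((x_{\gamma C})_{C<B}\big)=\gamma B\ \text{ for all }B\in S.\tag{1}$$

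This follows by induction: once $\pi(z)=\gamma$ below $B$, we have $x_{\gamma C}=z_C$ there. With $S=P$, (1) shows that $\sigma_\pi$ is injective. Being piecewise a permutation of coordinates, it lies in $\mathrm{Aut}(\Omega)$. For general $S$, (1) shows that $(\{\pi(z)S=T\},S,T)$ is a match for $\sigma_\pi$.

Take $\pi=\pi_g$ and fix $T$. As $S$ varies, the events $\{\pi(z)S=T\}$ partition $\Omega$. Each is determined by $x_T$ and also by $y_T$, and on each these two vectors determine one another. So $x_T$ and $y_T$ determine one another globally, which means $g\sigma_{\pi_g}^{-1}\in W_P$. This is the claimed factorization. Composing matches and using $(*)$ also gives

$$\pi_{gg'}(z)=\pi_g(g'z)\,\pi_{g'}(z).\tag{2}$$

For uniqueness, let $Q$ be any hierarchy with the stated properties. Since $W_Q\subseteq G$, its preorder is contained in $\preceq$. Conversely, let $j\preceq i$ with $j\ne i$. Write $g=h^{\{z_j<1/2\}}$, for some $\mathrm{id}\neq h\in H_i$, as $w\sigma_\pi$ with respect to $Q$. If $\pi(z)S=T\ne S$ with positive probability, then both $S\setminus T$ and $T\setminus S$ contain a block. One of these two blocks is unaltered by $g$, which contradicts $(*)$. So $g\in W_Q$, and $j$ precedes $i$ in the preorder of $Q$.

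### A.4 Binary Switches Suffice

Let $\Pi=\{\pi:\sigma_\pi\in G\}=\{\pi_g:g\in G\}$. This set is closed for $\delta$. By (2), it is also closed under precomposition with each $H_B$.

**Lemma 9.** *Let $\pi\in\Pi$, let $B$ be a block, and let $J_1,\dots,J_m$ partition $X$. For almost all $s_1,\dots,s_m$, the rule obtained from $\pi$ by substituting $s_l$ for the argument $z_B$ whenever $z_B\in J_l$ belongs to $\Pi$.*

*Proof.* Let $\pi_s$ be $\pi$ with its argument $z_B$ frozen at $s$. This is a rule for almost every $s$. Put $\psi_{s,t}=\sigma_{\pi_s}^{-1}\sigma_{\pi_t}$. The two rules share the functions $\phi_C$ for $C\le B$, so $\psi_{s,t}$ fixes $z_B$ by (1). Neither rule reads $z_B$, so $\psi_{s,t}$ is an automorphism of the other coordinates alone.

Let $\pi^q$ be the result of substituting $q(z_B)$ for $z_B$ in $\pi$. Then

$$\sigma_\pi^{-1}\sigma_{\pi^q}\ \text{ acts on the fibre }\{z_B=s\}\text{ as }\psi_{s,q(s)}.\tag{3}$$

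Let $Z$ be the set of $s$ such that $\pi_s$ is a rule and $\{t:\delta(\pi_t,\pi_s)<\varepsilon\}$ has positive measure for all $\varepsilon>0$. By separability, $Z$ has full measure. For $s,t\in Z$ and $A\subseteq X$, we claim that $G$ contains the map $\psi_{s,t}^A$ that applies $\psi_{s,t}$ exactly when $z_B\in A$.

For large $N$, choose disjoint sets $J,J'$ of measure $1/N$ on which the frozen rules are within $\varepsilon$ of $\pi_s$ and of $\pi_t$, respectively. Let $q\in H_B$ exchange them and fix all other points. The map in (3) belongs to $G$. It is the identity outside $J\cup J'$, and it is within $2\varepsilon$ of $\psi_{s,t}$ on each fibre over $J$.

Conjugate this map by elements of $H_B$ that fix $J'$ and carry $J$ onto disjoint sets filling $A\setminus J'$ up to measure $1/N$. The product of these conjugates is within $2\varepsilon+2/N$ of $\psi_{s,t}^A$. This proves the claim.

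If $q$ takes finitely many values, all in $Z$, then by separability the map in (3) is a limit of finite products of maps $\psi_{s,t}^A$. Hence $\pi^q\in\Pi$. ∎

Apply the lemma to each block in turn, substituting an independent uniform point in each of $n$ equal intervals. The resulting rule is almost surely in $\Pi$, and its expected distance from $\pi$ tends to zero as $n\to\infty$. So *step rules*, which are constant on the cells of a grid, are dense in $\Pi$. For a step rule, every substitution of bins for bins is allowed, since bins have positive measure.

Let $G'\subseteq G$ be the closed group generated by $W_P$ and the binary switches in $G$. It is a notion with the same hierarchy. Suppose that a rule in $\Pi$ reads only one bit of each block. Lemma 9 for $G$ converts it to a binary rule, and Lemma 9 for $G'$ converts it back. Its switch therefore lies in $G'$.

It remains to show $\sigma_\pi\in G'$ for every step rule $\pi\in\Pi$. Number the bins $0,\dots,n-1$. The *height* of a block is the length of the longest chain below it, and automorphisms preserve it. Let $k$ be the least height at which $\pi$ moves a block. The restriction $\phi$ of $\pi$ to height $k$ is a function of the cell occupied by the blocks of smaller height. Among the cells $p$ with $\phi(p)\neq\mathrm{id}$, choose one with the fewest nonzero entries.

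Obtain a rule $\rho$ from $\pi$ by substituting bin $0$ for every bin other than $p_B$ in the blocks $B$ of smaller height, and for every bin in the remaining blocks. Then $\sigma_\rho\in G'$, and $\rho$ is trivial below height $k$. At height $k$, it equals $\phi(p)$ on the cells that agree with $p$ in all nonzero entries of $p$. On all other cells it is trivial, by minimality.

The map $g=\sigma_\rho^{-1}\sigma_\pi$ permutes the grid cells and fixes the blocks below height $k$. By (2), its rule is the step rule $\rho(gz)^{-1}\pi(z)$, which is trivial below height $k$. At height $k$ it is trivial at $p$, and otherwise differs from $\phi$ only at cells with more nonzero entries.

Finitely many repetitions clear height $k$, and then every later height. Hence $\sigma_\pi\in G'$, and $G=G'$. Since there are finitely many hierarchies and binary rules, there are finitely many notions.

### A.5 Counting

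For $d\le3$, a non-constant rule exists only when one block lies below two incomparable blocks. For every other hierarchy, the notions are the groups $W_P\Delta$ with $\Delta$ a subgroup of the automorphisms of $P$. These are closed, being finite unions of cosets of $W_P$.

In the exceptional case, the binary rules in $G$ form a subgroup of $S_2\times S_2$ that is closed under substitution. It is trivial, diagonal or full. The first two give groups $W_P\Delta$. The third is realized by the maps that recover the bottom block and act on almost every fibre by an element of $\mathrm{Aut}(X)^2\rtimes S_2$. These form a closed group, since convergence in probability gives convergence on almost every fibre along a subsequence.

For $d=2$, one block gives $1$ notion, the two chains give $2$, and the antichain gives $2$. For $d=3$, the following table gives a total of $46$.

| Hierarchy | How many | Notions for each |
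|---|---|---|
| One block | 1 | 1 |
| Two ordered blocks | 6 | 1 |
| Two incomparable blocks | 3 | 2 |
| Three incomparable blocks | 1 | 6 |
| Three blocks with exactly one relation | 6 | 1 |
| Chain of three | 6 | 1 |
| Two incomparable blocks below a third | 3 | 2 |
| Two incomparable blocks above a third | 3 | 3 |

This completes the proof of Theorem 1. ∎

## Appendix B. Proofs of Corollaries 2 and 3

*Corollary 2.* Let $G\ne\mathrm{Aut}(\Omega)$. Its hierarchy $P$ has at least two blocks. Every rule permutes the minimal blocks in a way that does not depend on $z$. If all blocks are minimal, then $G\subseteq\mathrm{Blocks}(P)$. Otherwise $G\subseteq\mathrm{Cons}(S)$, where $S$ is the union of the minimal blocks.

It remains to show that the listed groups are incomparable. We have $W_P\subseteq\mathrm{Cons}(S)$ only if $S$ is a lower set of $P$. Now $\mathrm{Cons}(S)$ is the group of the chain $S<S^c$, and $\mathrm{Blocks}(P)$ permutes its blocks transitively. So no listed group lies in a different $\mathrm{Cons}(S')$.

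If a notion lies in $\mathrm{Blocks}(P')$, its preorder relates only coordinates within a block of $P'$. This excludes $\mathrm{Cons}(S)$. For $\mathrm{Blocks}(P)$, it forces $P$ to refine $P'$. If some block of $P'$ is properly split, exchanging one of its parts with a block of $P$ outside it gives a map that is not in $\mathrm{Blocks}(P')$. Hence $P=P'$. ∎

*Corollary 3.* If $f$ lies in one of the listed groups, some $f_i$ is almost surely a function of the coordinates other than some $z_j$. On almost every line in direction $j$, it is then almost surely constant. Its derivative along the line vanishes at almost every point where it exists, contrary to the assumption. ∎

## Appendix C. Proof of Theorem 4

We work in Gaussian coordinates. Let $a$ be the first row of the matrix of $f$, a unit vector with no zero entries. Cut each coordinate $k$ into equiprobable intervals, labelled bijectively by a finite abelian group $\Lambda_k$, and let $\ell_k$ be the label of $z_k$.

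**Lemma 10.** *Partition the coordinates into senders $j$ and receivers $i$, and let $\beta_{ij}:\Lambda_j\to\Lambda_i$ be arbitrary functions. For every $\alpha>0$, some map $h_0f^{-1}h_1fh_2f^{-1}h_3fh_4$ with $h_0,\dots,h_4\in H$ keeps the senders' labels and adds $\sum_j\beta_{ij}(\ell_j)$ to each receiver's label, with probability at least $1-\alpha$.*

*Proof.* Number the pairs $(j,\ell)$, with $j$ a sender and $\ell\in\Lambda_j$, as $\kappa(j,\ell)\in\{0,\dots,Q-1\}$. Fix an integer $M>2d^2/\alpha$. Let $\varepsilon\to0$ and put $\eta=\sqrt\varepsilon$. We say *typically* for "with probability tending to one". All maps below preserve the measure, so exceptional probabilities add under composition.

Let $h\in H_1$ act on each interval $[m\eta,(m+1)\eta]$ as its decreasing measure-preserving involution. Its derivative is $-1+O(\eta)$, uniformly on bounded sets. The involution $R=f^{-1}hf$ moves points by at most $\eta$. It is smooth on each slab $m\eta<\langle a,z\rangle<(m+1)\eta$, with derivative $I-2aa^\top+O(\eta)$ on bounded sets.

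Put $v_j=M^{\kappa(j,\ell_j)}/a_j$ for senders and $v_i=0$ for receivers. There is $U\in H$ that typically moves $z$ by $\varepsilon v+o(\varepsilon)$. To construct it, take each interval $[m\eta,(m+1)\eta]$ of coordinate $j$ on which the label is constant. Rotate it cyclically in the quantile scale, by $\varepsilon v_j$ times the density at its midpoint. On bounded sets, only a fraction $O(\varepsilon/\eta)$ wraps around.

Typically, $Rz$ has the same labels as $z$, and $URz$ lies in the same slab as $Rz$. Then

$$RURz-z=R(URz)-R(Rz)=\varepsilon(I-2aa^\top)v+o(\varepsilon).$$

So $RUR$ typically keeps all labels, and it increases $\xi_i=z_i/(-2\varepsilon a_i)$ by $\sum_jM^{\kappa(j,\ell_j)}+o(1)$ for every receiver $i$.

The residue of $\xi_i$ modulo $M^Q$ is asymptotically uniform and independent of the labels. Let $w_{i,0},\dots,w_{i,Q-1}$ be the base-$M$ digits of $w_i=\lfloor\xi_i\rfloor\bmod M^Q$. With probability at least $1-d^2/M-o(1)$, no carry occurs. In that case $RUR$ increases exactly the digits $w_{i,\kappa(j,\ell_j)}$ by one.

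The events specifying $(\ell_i,w_i)$ have asymptotically equal probabilities. Hence some $\Theta\in H$, acting only on the receivers, typically keeps each $w_i$ and adds

$$\sum_{j,\ell}w_{i,\kappa(j,\ell)}\,\beta_{ij}(\ell)$$

to $\ell_i$. For small $\varepsilon$, the map $\Theta RUR\Theta^{-1}$ has the required form and effect. ∎

To prove the theorem, approximate the target by a permutation $p$ of the cells of an $n$-grid in uniform coordinates, with $n$ arbitrarily large. Let $m_j\in\mathbb Z_n$ be the bin of $z_j$. Subdivide the bins of the first coordinate so that its label is $(m_1,r_2,\dots,r_d)\in\mathbb Z_n^d$. Perform the following steps, simultaneously for all $j\geq2$.

1. Subtract $r_j$ from the label of coordinate $j$, which becomes $e_j=m_j-r_j$.
2. Add $e_j$ to entry $j$ of the first label, which becomes $(m_1,\dots,m_d)$.
3. Relabel the first coordinate by $p$, giving $(m'_1,\dots,m'_d)=p(m_1,\dots,m_d)$.
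4. Subtract $e_j$ from entry $j$ of the first label, so that this entry becomes $m'_j-e_j$.
5. Add this entry to the label of coordinate $j$, which becomes $m'_j$.

Step 3 lies in $H$, and each of the other four is one application of Lemma 10. The composition has the form stated in the theorem. With probability at least $1-4\alpha$, its output lies in the cell prescribed by $p$, which has diameter $\sqrt d/n$ in uniform coordinates. Taking $n$ large and $\alpha$ small proves density. ∎

## Appendix D. Limitations

We compare equivalent models in the sense of the impossibility theorem, so representations are lossless and have $d$ independent codes. Relabellings are not monotone, and the classification depends on this. If each factor ranges over a cube of dimension at least two, then (N2) need only be assumed for smooth volume-preserving reparametrizations of single factors, since these are dense (Brenier and Gangbo, 2003). We give no closed formula for the number of notions. Theorem 4 bounds the number of layers but not the complexity of the coordinatewise maps, and it concerns mixing rotations only.
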